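# Proportionally Fair Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms often make decisions that affect many people at once. The standard measure of fairness for such decisions is the Nash welfare, the geometric mean of the rewards that the agents accumulate. We study its maximization with $N$ agents, $K$ arms and adversarial rewards, against the best fixed distribution over the arms. Known approximation factors for $\alpha$-fair welfare diverge as $\alpha\to1$, and the Nash welfare is the case $\alpha=1$. We give an efficient bandit policy with factor $\ln K+\ln\ln K+O(1)$, independent of $N$ and of the horizon. It meets the stronger criterion of proportional fairness, for which we prove a lower bound of $\ln K$. We also determine the optimal factor for the whole $\alpha$-fair family: it is $\Theta(\min\{N,\log K,1/(1-\alpha)\})$ for $\alpha\le1$ and exactly $\min\{N,K\}$ for $\alpha>1$. The results extend to contextual bandits with benchmark classes of finite Littlestone dimension.

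## 1 Introduction and related work

A platform that picks one front page, one ranking rule or one model for all its users serves some of them better than others. If it maximizes the total reward, it may neglect a minority forever. The Nash welfare avoids this. Its maximizer is *proportionally fair* (Kelly, 1997), and no group of users can all do better by controlling a share of the decisions equal to its share of the population (Fain et al., 2016). The Nash welfare is the member $\alpha=1$ of the $\alpha$-fair family, which runs from the average reward at $\alpha=0$ to the minimum reward at $\alpha=\infty$. This paper asks how well these objectives can be approximated online when preferences change arbitrarily.

Hossain et al. (2021) introduced multi-agent bandits with a Nash welfare objective for stochastic rewards. Zhang et al. (2024) showed that the sum of per-round Nash welfares admits no sublinear regret in the adversarial bandit setting. We consider the welfare of the *cumulative* rewards, a global objective in the sense of Even-Dar et al. (2009). For such fairness objectives, sublinear regret is impossible in general (Si Salem et al., 2022), so one looks for the best approximation factor.

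The closest works are Sinha et al. (2023), on full-information resource allocation, and Chaudhary and Sinha (2023), on contextual bandits whose arms are the agents. For $\alpha<1$, both approximate $\sum_iR_i^{1-\alpha}$ within a factor $(1-\alpha)^{-(1-\alpha)}$. Measured in units of reward, this factor is $1/(1-\alpha)$, and both papers leave out $\alpha\ge1$. At $\alpha=1$ their argument gives a factor that grows like $\log T$ with the horizon $T$. To our knowledge, the best horizon-independent factor for the Nash welfare was the trivial $\min\{N,K\}$. Our proofs use a device from these two papers: the unknown terminal gradient of the objective is dominated by its running gradient.

A parallel literature assumes that the current values are seen before each decision, and competes with the best dynamic allocation. There, logarithmic ratios for Nash welfare and proportional fairness rely on predicted or normalized total values (Banerjee et al., 2022, 2023; Barman et al., 2022). Without such information the ratio is $\Omega(N)$ (Banerjee et al., 2022). We use the static benchmark of online learning and need neither lookahead nor predictions.

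**Our contributions:**

- We give a bandit policy that is $(\ln K+\ln\ln K+O(1))$-proportionally fair at all times. No policy achieves a factor below $H_K=\sum_{m\le K}1/m$ for every $N$. The policy uses no regret minimizer. It plays each arm in proportion to the share of the agents' rewards that came from that arm.
- For contextual benchmark classes of Littlestone dimension $d$, we obtain the factor $(1+o(1))\,d\ln K$, again with no dependence on the horizon. The leading constant is optimal for proportional fairness when $d=K^{o(1)}$.
- We determine the optimal welfare factor for every $\alpha$, as shown below. The Nash welfare is the last member of the family that admits a factor logarithmic in $K$.

| Range | Optimal factor |
|---|---|
| $0\le\alpha<1$ | $\Theta(\min\{N,\log K,1/(1-\alpha)\})$ |
| $\alpha=1$ | $\Theta(\min\{N,\log K\})$ |
| $1<\alpha\le\infty$ | $\min\{N,K\}$ |

The lemmas are proved in the Appendix.

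## 2 The full-information setting

We begin with full information and treat bandit feedback in Section 3. There are $N$ agents and $K\ge2$ arms, and $\Delta_K$ denotes the distributions over the arms. Round $t$ proceeds as follows.

1. The adversary, who may use the past, picks a vector $r_t(a)\in[0,1]^N$ for each arm $a$. Its coordinate $r_{t,i}(a)$ is the reward of agent $i$.
2. The policy picks $p_t\in\Delta_K$ without seeing $r_t$.
3. The play $z_t\in\Delta_K$ and the feedback depend on the setting.
   - **Full information:** $z_t=p_t$, and all of $r_t$ is revealed.
   - **Bandit feedback:** an arm $a_t\sim p_t$ is drawn, $z_t(a)=\mathbf 1\{a=a_t\}$, and only $r_t(a_t)$ is revealed.

The cumulative reward vectors of the policy and of a fixed comparator $\mu\in\Delta_K$ are
$$R(T)=\sum_{t\le T}\sum_az_t(a)r_t(a),\qquad S_T(\mu)=\sum_{t\le T}\sum_a\mu(a)r_t(a).$$
We write $S_T(a)$ when $\mu$ is concentrated on arm $a$.

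### 2.1 Welfare function and the performance metrics

The $\alpha$-fair welfare of $R\in\mathbb R_+^N$ is
$$U_\alpha(R)=\Big(\frac1N\sum_iR_i^{1-\alpha}\Big)^{1/(1-\alpha)},$$
with the limiting cases $U_1(R)=(\prod_iR_i)^{1/N}$ and $U_\infty(R)=\min_iR_i$. Each $U_\alpha$ is continuous, non-decreasing, concave and homogeneous of degree one on $\mathbb R_+^N$. The $c$-approximate regret against $\mu$ is
$$\text{Regret}_T(c)=U_\alpha(S_T(\mu))-c\,\mathbb E\,U_\alpha(R(T)).\tag{1}$$
For an offset $B>0$, the proportional fairness ratio against $\mu$ is
$$\text{PF}_T(\mu)=\frac1N\sum_i\frac{S_{T,i}(\mu)}{R_i(T)+B}.\tag{2}$$

**Note:** The offset $B$ acts as an additive regret allowance for each agent. If $\text{PF}_T(\mu)\le c$, then no non-empty coalition $C$ has $\frac{|C|}{N}S_{T,i}(\mu)>c\,(R_i(T)+B)$ for all $i\in C$. A bound on (2) for all $\mu$ therefore places the outcome in the $c$-approximate core.

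### 2.2 Algorithm design I: Linearization

Let $\alpha\in[0,1]$. Put $Q(t)=R(t)+B\mathbf 1$ and let $y(t)=\nabla\ln U_\alpha(Q(t))$, that is,
$$y_i(t)=\frac{Q_i(t)^{-\alpha}}{\sum_jQ_j(t)^{1-\alpha}}.\tag{3}$$

**Lemma 2.1.** *For every policy and every $\alpha\in[0,1]$:*

1. *Each coordinate of $y(t)$ is non-increasing in $t$.*
2. *$\langle y(t),R(t)\rangle+B\|y(t)\|_1=1$.*
3. *$U_\alpha(S)\le\langle y(T),S\rangle\,U_\alpha(Q(T))$ for all $S\in\mathbb R_+^N$.*

It therefore suffices to prove a bound of the form
$$\langle y(T),S_T(\mu)\rangle\le c.\tag{4}$$
By part 3, inequality (4) gives $U_\alpha(S_T(\mu))\le c\,U_\alpha(R(T)+B\mathbf 1)$. For $\alpha=1$, it says exactly that $\text{PF}_T(\mu)\le c$.

### 2.3 Algorithm design II: Reinforcing arms by their shares

The natural next step is to maximize the surrogate reward $\langle y(t-1),r_t(a)\rangle$. The following informal example shows why this is not enough at $\alpha=1$.

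Split the agents into $K$ equal groups, and let only arm $a$ reward group $a$. Maximizing the current welfare spreads the play evenly. The adversary then stops rewarding group 1, regroups the other agents, and repeats with rewards so much larger that the past is negligible. Eventually almost every agent has left through group 1, with about $1/K$ of what arm 1 would have paid.

A good policy must thus favor the arms that mattered to agents who are currently inactive. Ours records which arm produced each unit of reward. For $\alpha=1$ it amounts, apart from exploration, to picking a random agent and replaying the arm behind a random unit of that agent's reward. For one agent this is essentially the reinforcement rule of Erev and Roth (1998). Splitting weight by utility shares also underlies the offline iteration of Cover (1984) and proportional response dynamics (Wu and Zhang, 2007).

Throughout the paper we set
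$$\gamma=\frac1{2+\ln K}.$$

> **Algorithm 1 (ShareFair).** *Input:* $\alpha\in[0,1]$ and an offset $B$.
>
> Initialize an account $C_a(0)=0\in\mathbb R^N$ for each arm $a$. On round $t$:
>
> 1. Compute the shares $m_t(a)=\langle y(t-1),C_a(t-1)\rangle$.
> 2. Set $p_t(a)=(1-\gamma)m_t(a)+\frac1K\big(1-(1-\gamma)\sum_bm_t(b)\big)$.
> 3. Update $C_a(t)=C_a(t-1)+z_t(a)r_t(a)$ for each $a$.

The accounts add up to $R(t)$, so the shares add up to at most one by Lemma 2.1. Hence $p_t$ is a distribution, and
$$p_t(a)\ge\frac\gamma K+(1-\gamma)m_t(a).\tag{5}$$
A round takes $O(NK)$ time. To cover both feedback models at once, define
$$\hat S_T(a)=\sum_{t\le T}\frac{z_t(a)}{p_t(a)}\,r_t(a).$$

**Lemma 2.2.** *Suppose that $z_t(a)/p_t(a)\le\gamma B$ for all $t$ and $a$. Then Algorithm 1 satisfies, for all $T$ and $a$,*
$$\langle y(T),\hat S_T(a)\rangle\le(1-\gamma)^{-2}\ln(K/\gamma).$$

The probability $p_t(a)$ can rise and fall arbitrarily often. However, the account of arm $a$, valued at the terminal weights $y(T)$, gives a lower bound on $p_t(a)$ that only rises. This lower bound grows exponentially in the quantity that we want to control, and it never exceeds one.

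With full information we have $z_t=p_t$ and $\hat S_T=S_T$. Since (4) is linear in $\mu$, we obtain our first result.

**Theorem 2.3.** *With full information and $B=1/\gamma$, Algorithm 1 satisfies (4) for all $T$ and all $\mu\in\Delta_K$, with*
$$c=(1-\gamma)^{-2}\ln(K/\gamma)=\ln K+\ln\ln K+O(1).$$

## 3 The bandit feedback setting

Algorithm 1 uses only the rewards that the agents receive, so it runs unchanged with bandit feedback. Now $\hat S_T(a)$ is an importance-weighted estimate of $S_T(a)$.

The weights $y(T)$ depend on the entire run, so we cannot simply take expectations in Lemma 2.2. Instead we control the estimate separately for each agent. A multiplicative error is affordable here, which keeps the additive error independent of $T$.

**Lemma 3.1.** *Suppose that $p_t(a)\ge\gamma/K$ always, and let $\nu_t\in\Delta_K$ be determined before $a_t$ is drawn. Fix an agent $i$. With probability at least $1-\delta$, for all $T$,*
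$$(1-\gamma)\sum_{t\le T}\sum_a\nu_t(a)r_{t,i}(a)\le\sum_{t\le T}\frac{\nu_t(a_t)}{p_t(a_t)}r_{t,i}(a_t)+\frac K{\gamma^2}\ln\frac1\delta.$$

Lemmas 2.2 and 3.1 together give the main guarantee.

**Theorem 3.2.** *Let $\delta\le1/3$ and $B=K\gamma^{-2}\ln(NK/\delta)$. With bandit feedback and with probability at least $1-\delta$, Algorithm 1 satisfies (4) for all $T$ and all $\mu\in\Delta_K$, with*
$$c=(1-\gamma)^{-3}\big(\ln(K/\gamma)+1\big)=\ln K+\ln\ln K+O(1).$$

*Proof.* We have $z_t(a)/p_t(a)\le K/\gamma\le\gamma B$, so Lemma 2.2 applies. Use Lemma 3.1 for each agent and each arm, with failure probability $\delta/(NK)$. This gives $(1-\gamma)S_T(a)\le\hat S_T(a)+B\mathbf 1$ for all $a$ and $T$. Take the inner product with $y(T)$, use $B\|y(T)\|_1\le1$, and average over $a\sim\mu$. ∎

## 4 The contextual setting

The adversary now also reveals a context $x_t\in\mathcal X$ before the policy acts. The benchmark is a class $\Pi$ of maps from $\mathcal X$ to $[K]$. A comparator $\mu$ is a finitely supported distribution on $\Pi$, and
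$$S_T(\mu)=\sum_{t\le T}\mathbb E_{\pi\sim\mu}\,r_t(\pi(x_t)).$$

We recall the Littlestone dimension (Littlestone, 1988; Daniely et al., 2015). Consider complete binary trees in which each internal node carries a context and its two outgoing edges carry distinct arms. For $V\subseteq\Pi$, $\operatorname{Ldim}(V)$ is the largest depth of such a tree in which every root-to-leaf path agrees with some member of $V$. We set $\operatorname{Ldim}(\emptyset)=-1$ and assume that $\operatorname{Ldim}(\Pi)\le d$.

Write $V_{x\to a}=\{\pi\in V:\pi(x)=a\}$. For non-empty $V$, at most one arm $a$ has $\operatorname{Ldim}(V_{x\to a})=\operatorname{Ldim}(V)$, because two such arms would give a deeper tree. Let $s(V,x)$ be this arm, or an arbitrary arm if there is none. Define
$$q_V(a\mid x)=(1-\gamma)\mathbf 1\{a=s(V,x)\}+\frac\gamma K,$$
$$\operatorname{next}(V,x,a)=\begin{cases}V_{x\to a}&\text{if }a\ne s(V,x)\text{ and }V_{x\to a}\ne\emptyset,\\V&\text{otherwise.}\end{cases}$$

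The usual reduction replaces $\Pi$ by about $(KT)^d$ experts, which would bring back a factor $\log T$. We avoid it by attaching the accounts to subsets of $\Pi$. A proper subset gets weight only after reward has been credited to it.

> **Algorithm 2 (Contextual ShareFair).** *Input:* $\alpha\in[0,1]$, an offset $B$ and the class $\Pi$.
>
> Initialize $C_V(0)=0\in\mathbb R^N$ for all non-empty $V\subseteq\Pi$. On round $t$:
>
> 1. Set $w_t(V)=(1-\gamma)\langle y(t-1),C_V(t-1)\rangle$. Add the remaining mass to $w_t(\Pi)$, so that the weights sum to one.
> 2. Observe $x_t$ and draw $a_t$ from $p_t=\sum_Vw_t(V)\,q_V(\cdot\mid x_t)$.
> 3. For each $V$, add $\frac{w_t(V)\,q_V(a_t\mid x_t)}{p_t(a_t)}\,r_t(a_t)$ to the account of $\operatorname{next}(V,x_t,a_t)$.

Only finitely many accounts are non-zero, and they add up to $R(t)$. Hence the remaining mass in step 1 is at least $\gamma$. Also, $p_t(a)\ge\gamma/K$ for every arm. For $\pi\in\Pi$, let
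$$\hat S_T(\pi)=\sum_{t\le T}\frac{\mathbf 1\{a_t=\pi(x_t)\}}{p_t(a_t)}\,r_t(a_t).$$

**Lemma 4.1.** *If $B\ge K/\gamma^2$, then Algorithm 2 satisfies, for all $T$ and all $\pi\in\Pi$,*
$$\langle y(T),\hat S_T(\pi)\rangle\le(1-\gamma)^{-3}\big(d\ln(K/\gamma)+\ln(1/\gamma)\big).$$

**Theorem 4.2.** *Let $d\ge1$, $\delta\le1/3$ and $B=K\gamma^{-2}\ln(N/\delta)$. Fix a comparator $\mu$. With bandit feedback and with probability at least $1-\delta$, Algorithm 2 satisfies (4) for all $T$, with*
$$c=(1-\gamma)^{-4}\big(d\ln(K/\gamma)+\ln(1/\gamma)+1\big).$$
*This is $O(d\log K)$, and it is $(1+o(1))\,d\ln K$ as $K\to\infty$.*

*Proof.* Apply Lemma 3.1 to each agent, with $\nu_t(a)=\mu\{\pi:\pi(x_t)=a\}$ and failure probability $\delta/N$. This gives $(1-\gamma)S_T(\mu)\le\mathbb E_{\pi\sim\mu}\hat S_T(\pi)+B\mathbf 1$ for all $T$. Take the inner product with $y(T)$ and use Lemma 4.1. ∎

## 5 Lower bounds and the optimal factors

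In this section the contexts, the rewards and the comparator are fixed in advance, and the policy may know $T$. We define two optimal factors for bandit policies.

- $c_\alpha(\Pi,N)$ is the infimum of all $c$ for which some policy has worst-case $\text{Regret}_T(c)\le o(T)$.
- $c_{\rm PF}(\Pi,N)$ is the infimum of all $c$ for which some policy has worst-case $\mathbb E\,\text{PF}_T(\mu)\le c+o(1)$, with an offset $B=o(T)$.

Let $\Pi_d$ be the class of all maps from $d\ge1$ contexts to the $K$ arms. It has Littlestone dimension $d$, and $\Pi_1$ is the setting of Sections 2 and 3. The next three lemmas hold even with full information.

**Lemma 5.1.** *If $N$ is a multiple of $(K!)^d$, then for every $k\in[K]$,*
$$c_{\rm PF}(\Pi_d,N)\ge k\big(1-(1-1/k)^d\big)(1+H_K-H_k).$$

**Lemma 5.2.** *If $\alpha\in[0,1]$ and $d\log_2K\le2\sqrt K$, then*
$$c_\alpha(\Pi_d,N)\ge2^{-12}\min\{N,\ d\log_2K,\ 1/(1-\alpha)\}.$$

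**Lemma 5.3.** *If $\alpha\in(1,\infty]$, then $c_\alpha(\Pi_d,N)\ge\min\{N,K\}$.*

**Remarks:** The constructions let agents drop out while the rewards grow geometrically, as in Banerjee et al. (2022). Encoding a sequence of offline decisions as one fixed arm also appears in Kesselheim and Singla (2020). Doing this directly for $n$ departing agents takes $n!$ arms and yields only $\log K/\log\log K$. Lemma 5.2 uses overlapping windows of one hidden string, so that each departure consumes $O(1)$ bits.

To complete the picture we need three simpler upper bounds. The third is the argument of Sinha et al. (2023) and Chaudhary and Sinha (2023), carried over to our model.

**Lemma 5.4.** *Let $\Pi$ have finite Littlestone dimension. Then $c_\alpha(\Pi,N)\le K$ and $c_\alpha(\Pi,N)\le N$ for all $\alpha$, and $c_\alpha(\Pi,N)\le1/(1-\alpha)$ for $\alpha<1$.*

We pass from offsets to regret as follows. By homogeneity and uniform continuity of $U_\alpha$ on $[0,2]^N$, we have
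$$U_\alpha(R+B\mathbf 1)\le U_\alpha(R)+o(T)\tag{6}$$
uniformly over $R\in[0,T]^N$ whenever $B=o(T)$. Take $\delta=T^{-2}$ in Theorems 3.2 and 4.2, so that $B=O(\log T)$. Both $U_\alpha(S_T(\mu))$ and $\text{PF}_T(\mu)$ are at most $T$, so the failure event is negligible. The factors in these theorems are therefore upper bounds on $c_{\rm PF}$, and on $c_\alpha$ for $\alpha\le1$.

**Theorem 5.5 (Proportional fairness).** *Without contexts,*
$$H_K\le\sup_Nc_{\rm PF}(\Pi_1,N)\le\ln K+\ln\ln K+O(1).$$
*If $K\to\infty$ and $d=K^{o(1)}$, then the supremum of $c_{\rm PF}(\Pi,N)$ over $N$ and over classes of Littlestone dimension at most $d$ is $(1+o(1))\,d\ln K$.*

*Proof.* The upper bounds are Theorems 3.2 and 4.2. For the first lower bound, take $d=k=1$ in Lemma 5.1. For the second, take $k=\lceil d\ln K\rceil$. Then $k(1-(1-1/k)^d)\ge d(1-d/(2k))=(1-o(1))d$, and $1+H_K-H_k\ge\ln(K/k)=(1-o(1))\ln K$. ∎

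Combining Theorem 4.2 with Lemmas 5.2–5.4 settles the welfare problem.

**Theorem 5.6 (Welfare).** *Let $\alpha\in[0,1]$ and $d\log_2K\le2\sqrt K$, a condition that always holds for $d=1$. Then, with universal constants,*
$$c_\alpha(\Pi_d,N)=\Theta\Big(\min\Big\{N,\ d\log K,\ \frac1{1-\alpha}\Big\}\Big).$$
*For $\alpha\in(1,\infty]$ and every $d\ge1$, we have $c_\alpha(\Pi_d,N)=\min\{N,K\}$. Both upper bounds hold for every class of Littlestone dimension at most $d$.*

## 6 Conclusion and future work

A simple reinforcement rule is proportionally fair against adversarial rewards within an asymptotically optimal factor of $\ln K$. For the $\alpha$-fair welfare, the optimal dependence on the number of arms jumps from $\log K$ to $K$ as soon as $\alpha$ exceeds one.

Three questions remain open. We found the leading constant for proportional fairness, but only the order of the factor for the Nash welfare. Our contextual bounds are not tight for all $d$. Finally, Algorithm 2 is not efficient in general, and an oracle-efficient version would be useful.

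## Appendix

### A.1 Proof of Lemma 2.1

Each $Q_j(t)$ is non-decreasing in $t$. Since $\alpha\in[0,1]$, the numerator in (3) is non-increasing and the denominator is non-decreasing. This proves part 1. Part 2 is the identity $\langle y(t),Q(t)\rangle=1$.

For part 3, write $Q=Q(T)$. Concavity and $\nabla U_\alpha(Q)=U_\alpha(Q)\,y(T)$ give
$$U_\alpha(S)\le U_\alpha(Q)\big(1+\langle y(T),S-Q\rangle\big)=U_\alpha(Q)\,\langle y(T),S\rangle.\qquad∎$$

### A.2 Proof of Lemma 2.2

Fix $T$, an arm $a$, and a realization of the run. For $t\le T$, define
$$v_t=\frac\gamma K+(1-\gamma)\langle y(T),C_a(t)\rangle,\qquad g_t=\frac{z_t(a)}{p_t(a)}\langle y(T),r_t(a)\rangle.$$
We must bound $\sum_tg_t$. We have $v_0=\gamma/K$. Part 2 of Lemma 2.1 gives $v_T\le1$ and $g_t\le\gamma B\|y(T)\|_1\le\gamma$. Moreover,
$$v_t-v_{t-1}\overset{(a)}{=}(1-\gamma)\,p_t(a)\,g_t\overset{(b)}{\ge}(1-\gamma)\,v_{t-1}\,g_t.$$
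Here $(a)$ is the update of the account, and $(b)$ follows from (5) and $y(t-1)\ge y(T)$.

For $0\le u\le\gamma$ we have
$$\ln(1+u)\ge(1-\gamma)u.\tag{7}$$
Therefore
$$(1-\gamma)^2\sum_{t\le T}g_t\le\sum_{t\le T}\ln\big(1+(1-\gamma)g_t\big)\le\ln\frac{v_T}{v_0}\le\ln\frac K\gamma.\qquad∎$$

### A.3 Proof of Lemma 3.1

Let $b=K/\gamma$ and $X_t=\nu_t(a_t)r_{t,i}(a_t)/p_t(a_t)\in[0,b]$. Write $\mathbb E_t$ for the expectation given everything that precedes the draw of $a_t$, including $r_t$. Then $s_t:=\mathbb E_tX_t=\sum_a\nu_t(a)r_{t,i}(a)$.

By convexity of the exponential and $1-e^{-\gamma}\ge\gamma(1-\gamma)$,
$$\mathbb E_te^{-\gamma X_t/b}\le1-(1-e^{-\gamma})\frac{s_t}b\le e^{-\gamma(1-\gamma)s_t/b}.$$
Hence $\exp\big(\frac\gamma b\sum_{t\le T}((1-\gamma)s_t-X_t)\big)$ is a non-negative supermartingale that starts at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. Taking logarithms proves the claim. ∎

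### A.4 Proof of Lemma 4.1

Fix $T$, $\pi$, and a realization of the run. Define
$$\psi(V)=\mathbf 1\{\pi\in V\}\,(K/\gamma)^{\operatorname{Ldim}(\Pi)-\operatorname{Ldim}(V)}.$$
Then $\psi(\Pi)=1$ and $0\le\psi\le(K/\gamma)^d$. We claim that for every $V$ and $x$, with $a=\pi(x)$,
$$q_V(a\mid x)\,\psi(\operatorname{next}(V,x,a))\ge(1-\gamma)\psi(V).\tag{8}$$
This is trivial if $\pi\notin V$. Otherwise there are two cases.

- If $a=s(V,x)$, then $q_V(a\mid x)\ge1-\gamma$ and the successor is $V$.
- If $a\ne s(V,x)$, then $q_V(a\mid x)=\gamma/K$. The successor $V_{x\to a}$ contains $\pi$ and has smaller dimension, so its value of $\psi$ is at least $(K/\gamma)\psi(V)$.

Now put
$$v_t=\gamma+(1-\gamma)\sum_V\psi(V)\langle y(T),C_V(t)\rangle,\qquad g_t=\frac{\mathbf 1\{a_t=\pi(x_t)\}}{p_t(a_t)}\langle y(T),r_t(a_t)\rangle.$$
We have $v_0=\gamma$. By Lemma 2.1, $v_T\le(K/\gamma)^d$ and $g_t\le K/(\gamma B)\le\gamma$. Since $y(t-1)\ge y(T)$, and since $\Pi$ receives extra mass at least $\gamma$,
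$$\sum_V\psi(V)\,w_t(V)\ge v_{t-1}.\tag{9}$$
If $a_t=\pi(x_t)$, then step 3 of the algorithm, followed by (8) and (9), gives
$$v_t-v_{t-1}=(1-\gamma)\,g_t\sum_Vw_t(V)\,q_V(a_t\mid x_t)\,\psi(\operatorname{next}(V,x_t,a_t))\ge(1-\gamma)^2g_t\,v_{t-1}.$$
If $a_t\ne\pi(x_t)$, then $g_t=0$ and $v_t\ge v_{t-1}$, so the same lower bound holds. By (7),
$$(1-\gamma)^3\sum_{t\le T}g_t\le\ln\frac{v_T}{v_0}\le d\ln\frac K\gamma+\ln\frac1\gamma.\qquad∎$$

### A.5 Proof of Lemma 5.1

In this proof and the next two, all unspecified rewards are zero, including those in any leftover rounds.

**Construction.** Fix $\varepsilon\in(0,1/2)$. There are $J=d(K-k+1)$ stages, each of $\tau=\lfloor T/J\rfloor$ rounds. The reward level of the $j$th stage is $\rho_j=\varepsilon^{J-j}$.

For each context $x\in[d]$, independently draw a uniformly random chain
$$[K]=A_K\supset A_{K-1}\supset\dots\supset A_1=\{\sigma(x)\},\qquad|A_m|=m.$$
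The comparator is the map $\sigma$.

The contexts are used in order. Context $x$ is shown during stages $(x,m)$ for $m=K,K-1,\dots,k$. It has a pool of agents, which for $x=1$ consists of everyone.

- In stage $(x,K)$, the pool is assigned evenly to the $K$ arms.
- In stage $(x,m)$ with $m<K$, the agents of the arm in $A_{m+1}\setminus A_m$ are reassigned evenly to the arms of $A_m$.
- In each stage, only the newly assigned agents are rewarded. Each gets the current reward level from its own arm.
- After stage $(x,k)$, the agents of arm $\sigma(x)$ retire. The rest form the next pool.

The pool of context $x$ is a fraction $f_x=(1-1/k)^{x-1}$ of all agents. In stage $(x,m)$, each arm of $A_m$ holds a fraction $f_x/m$. The fraction newly assigned to $\sigma(x)$ is $f_x/K$ if $m=K$, and $f_x/(m(m+1))$ otherwise. The assumption on $N$ makes all these divisions exact.

**Analysis.** Let $(x,m)$ be the $j$th stage, and let $Z$ be the sum of $z_t(\sigma(x))$ over its rounds. Given the history up to the end of this stage, $\sigma(x)$ is uniform on $A_m$. Hence $\mathbb EZ\le\tau/m$.

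An agent $i$ newly assigned to $\sigma(x)$ in this stage is never rewarded afterwards. Thus
$$S_{T,i}(\sigma)\ge\tau\rho_j,\qquad R_i(T)\le\rho_j(Z+2\varepsilon\tau).$$
By Jensen's inequality, such agents contribute to $\mathbb E\,\text{PF}_T(\sigma)$ at least their fraction multiplied by
$$\frac1{1/m+2\varepsilon+B/(\tau\rho_j)}.$$
These groups of agents are disjoint across stages. Sum over the stages, let $T\to\infty$ with $B=o(T)$, and then let $\varepsilon\to0$. The total tends to
$$\sum_{x=1}^df_x\Big(1+\sum_{m=k}^{K-1}\frac1{m+1}\Big)=k\big(1-(1-1/k)^d\big)(1+H_K-H_k).$$
For each policy, some fixed choice of the chains does at least as well as this average. ∎

### A.6 Proof of Lemma 5.2

Let $\beta=1-\alpha$, $b=\lfloor\log_2K\rfloor$, $h=\lceil b/2\rceil$ and
$$n=\min\{N,\ dh,\ \lfloor1/\beta\rfloor\}\ge\tfrac14\min\{N,\ d\log_2K,\ 1/\beta\},$$
where $1/0=\infty$. We show that $c_\alpha\ge n/1024$. Setting all rewards to one shows that $c_\alpha\ge1$, so assume $n\ge2$. Then $\beta\le1/n\le1/2$.

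Divide the agents into $n$ types of size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$. Agents of the same type always receive equal rewards.

**Windows.** Give each arm a code in $\{0,1\}^b$, using every code at least once. Draw a uniformly random string $\sigma$ with $d$ blocks of $b$ bits. In context $x$, the comparator plays an arm whose code is the $x$th block of $\sigma$.

Choose positions $s_1<\dots<s_n$, each among the first $h$ positions of its block. Let $m_j=n-j+1$, and let $k_j$ be the largest integer with $2^{k_j}\le\max\{1,m_j/4\}$. Then $2^{k_j}\ge m_j/8$. Define the window $I_j=\{s_j,\dots,s_j+k_j-1\}$, which may be empty.

Since $n\le db\le2\sqrt K$, we have $2^{k_j}\le\sqrt K\le2^{b-h+1}$. So $I_j$ lies in the block of $s_j$.

**Stages.** There are $n$ stages of $\tau=\lfloor T/n\rfloor$ rounds. The context of stage $j$ is the index of the block containing $s_j$. At its start, call the positions before $s_j$ *disclosed*.

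Stage $j$ has a cohort of $2^{k_j}$ types, labeled bijectively by the strings in $\{0,1\}^{I_j}$. An arm gives reward $\rho_j=2^{j-n}$ to the one type whose label matches the arm's code on $I_j$.

A type is *reserved* at stage $j$ if, for some $\ell<j$, it belongs to cohort $\ell$ with a label that agrees with $\sigma$ on all disclosed positions of $I_\ell$. Cohort $j$ consists of the first $2^{k_j}$ unreserved types, labeled in order.

We check that there are enough unreserved types. At stage $j$, at least $\min\{k_\ell,j-\ell\}$ positions of $I_\ell$ are disclosed. Hence cohort $\ell$ accounts for at most
$$\max\{1,2^{k_\ell-(j-\ell)}\}\le1+2^{-(j-\ell)}m_\ell/4$$
reserved types. As $m_{j-u}=m_j+u$, the number of unreserved types is at least
$$n-(j-1)-\frac14\sum_{u\ge1}2^{-u}(m_j+u)=\frac{3m_j-2}4\ge\frac{m_j}4.$$
This number is a positive integer, so it is at least $2^{k_j}$.

**Winners.** Let $w_j$ be the type in cohort $j$ whose label is $\sigma|_{I_j}$. It is reserved at all later stages. Thus $w_1,\dots,w_n$ are distinct, they exhaust the types, and $w_j$ receives nothing after stage $j$. The comparator gives $w_j$ at least $\tau\rho_j$.

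The rewards and labels of stages $1,\dots,j$ depend only on bits before $s_j$. Given the history up to the end of stage $j$, the type $w_j$ is therefore uniform in its cohort. The rewards collected by then, summed over one agent of each type, are at most $\tau\sum_{\ell\le j}\rho_\ell\le2\tau\rho_j$. With $\xi_j=R_{w_j}(T)/(\tau\rho_j)$, we get
$$\mathbb E\,\xi_j\le2\cdot2^{-k_j}\le16/m_j.\tag{10}$$

**Comparing the welfares.** Let $\tilde S\le S_T(\sigma)$ be the vector that gives $\tau\rho_j$ to each agent of type $w_j$. The ratio $U_\alpha(R(T))/U_\alpha(\tilde S)$ is the power mean of order $\beta$ of $\xi_1,\dots,\xi_n$. The weight of $\xi_j$ is proportional to $\rho_j^\beta$ times the size of type $w_j$.

The sizes differ by a factor of at most 2. So do the numbers $\rho_j^\beta$, because $\beta n\le1$. Hence every weight is at most $4/n$, and
$$\mathbb E\frac{U_\alpha(R(T))}{U_\alpha(\tilde S)}\overset{(a)}{\le}\frac{16}{n^2}\,\mathbb E\Big(\sum_j\sqrt{\xi_j}\Big)^2\overset{(b)}{\le}\frac{16}{n^2}\Big(\sum_j\sqrt{\mathbb E\xi_j}\Big)^2\overset{(c)}{\le}\frac{1024}n.$$
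Here $(a)$ is the power mean inequality with $\beta\le1/2$, $(b)$ is Minkowski's inequality, and $(c)$ uses (10) and $\sum_{m\le n}m^{-1/2}\le2\sqrt n$.

Some fixed $\sigma$ therefore satisfies $\mathbb E\,U_\alpha(R(T))\le(1024/n)\,U_\alpha(\tilde S)$. Since $U_\alpha(\tilde S)\ge\tau2^{-n}$, the regret (1) is $\Omega(T)$ for every $c<n/1024$. ∎

### A.7 Proof of Lemma 5.3

Use a single context. Let $m=\min\{N,K\}$, $\tau=\lfloor T/2\rfloor$ and $\varepsilon\in(0,1)$. In the first $\tau$ rounds, arm $i$ gives reward $\varepsilon$ to agent $i$, for each $i\le m$. Some agent $\sigma\le m$ then collects at most $\varepsilon\tau/m$ in expectation. In the next $\tau$ rounds, every arm gives reward one to all agents except $\sigma$.

For finite $\alpha>1$, we have $U_\alpha(R)\le N^{1/(\alpha-1)}R_\sigma$. Hence
$$\mathbb E\,U_\alpha(R(T))\le N^{1/(\alpha-1)}\frac{\varepsilon\tau}m,$$
whereas the fixed arm $\sigma$ achieves
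$$U_\alpha(S_T(\sigma))\ge N^{1/(\alpha-1)}\,\varepsilon\tau\,\big(1+(N-1)\varepsilon^{\alpha-1}\big)^{-1/(\alpha-1)}.$$
For $\alpha=\infty$, the two bounds are $\varepsilon\tau/m$ and $\varepsilon\tau$. For any $c<m$, a small enough constant $\varepsilon$ makes the regret $\Omega(T)$. ∎

### A.8 Proof of Lemma 5.4

We use the guarantee of Exp4.P (Beygelzimer et al., 2011, Theorem 2). Consider $E$ experts, one of which plays uniformly, and scalar rewards in $[0,1]$ that may depend on the past. If $\ln(E/\delta)\le KT$, then with probability at least $1-\delta$ the regret to the best expert is at most $6\sqrt{KT\ln(E/\delta)}$.

We apply it to the standard experts for a class of Littlestone dimension $d$ (Ben-David et al., 2009; Daniely et al., 2015). An expert starts at $V=\Pi$ and plays $s(V,x_t)$, except in at most $d$ prescribed rounds, where it plays prescribed arms. It updates $V$ by the rule $\operatorname{next}$.

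There are at most $(KT+1)^d$ such experts. Every $\pi\in\Pi$ is reproduced by one of them, because each departure of $\pi$ from $s(V,x_t)$ lowers the dimension. With probability at least $1-1/T$, the scalar regret to all comparators is thus at most $D_T=O(\sqrt{KT(d+1)\ln(KT)})$.

Set $B=T^{2/3}$, so that $D_T=o(B)$. By (6), a factor $c$ is established once $U_\alpha(S_T(\mu))\le(c+o(1))\,U_\alpha(Q(T))$ holds with probability $1-o(1)$.

**The factor $K$.** Play uniformly at random. By Hoeffding's inequality, $Q(T)\ge S_T(\mu)/K$ with probability $1-o(1)$.

**The factor $N$.** Draw independent uniform agents $i_1,\dots,i_T$. For each agent $i$, run a copy of Exp4.P on the rewards $\mathbf 1\{i_t=i\}\,r_{t,i}(a)$. In round $t$, play the arm chosen by copy $i_t$. The other copies have reward zero in that round, so every copy gets the feedback it needs. With probability $1-o(1)$, for all $i$,
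$$R_i(T)\ge\sum_t\mathbf 1\{i_t=i\}\,\mathbb E_{\pi\sim\mu}\,r_{t,i}(\pi(x_t))-D_T\ge\frac{S_{T,i}(\mu)}N-B,$$
where the last step is Hoeffding's inequality.

**The factor $1/(1-\alpha)$.** Run one copy of Exp4.P on the rewards $\frac{B^\alpha}N\sum_iQ_i(t-1)^{-\alpha}r_{t,i}(a)\in[0,1]$. Each $Q_i$ increases by at most one per round. The integral comparison of Sinha et al. (2023) and Chaudhary and Sinha (2023) then gives
$$\sum_tQ_i(t-1)^{-\alpha}r_{t,i}(a_t)\le\int_{B-1}^{Q_i(T)-1}u^{-\alpha}\,du\le\frac{Q_i(T)^{1-\alpha}}{1-\alpha}.$$
Also, $Q_i(T)^{-\alpha}\le Q_i(t-1)^{-\alpha}$. With probability at least $1-1/T$, the regret bound therefore yields
$$\sum_iQ_i(T)^{-\alpha}S_{T,i}(\mu)\le\frac{\sum_iQ_i(T)^{1-\alpha}}{1-\alpha}+NB^{-\alpha}D_T.$$
Dividing by $\sum_iQ_i(T)^{1-\alpha}\ge NB^{1-\alpha}$ gives (4) with $c=1/(1-\alpha)+D_T/B$. Part 3 of Lemma 2.1 completes the proof. ∎
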